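# Klee-Minty Constructions for All Barriers of Finite Order

Claude

*Autonomous unpublished manuscript*

## Abstract

The gradient of the volumetric barrier is a function of the first three derivatives of the logarithmic barrier. Using it lowers the dependence of the iteration bound on the number $N$ of inequalities from $N^{1/2}$ to $N^{1/4}$. We determine how far formulas of this kind can go. An affinely invariant rule that assigns a strictly convex barrier to every description of a polytope has *order at most* $q$ if its gradient is a $C^1$ function of the first $q$ derivatives of the logarithmic barrier. For every even $q$, we give one redundant Klee-Minty cube on which the paths of **all** such rules follow the simplex path. Following any of these paths by line segments, in a constant-factor neighborhood, can require $N^{1/q}/(\log N)^{O(1)}$ steps to halve the optimality gap. The examples have dimension at most $\log N$, and in this range known barriers attain the exponent $1/q$.

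## Introduction

Klee and Minty [9] showed that Dantzig's simplex method [3] for linear optimization (LO) can visit all $2^n$ vertices of a deformed $n$-cube. The interior point methods that grew out of Karmarkar's work [8] run in polynomial time. Their paths, however, depend on the inequalities used to describe the feasible region.

For $N$ inequalities in dimension $n$, the logarithmic barrier gives an iteration bound of order $\sqrt N$, up to a logarithmic accuracy factor. Vaidya's volumetric barrier [15] gives $\sqrt n\,N^{1/4}$, and the hybrid barrier of Vaidya and Atkinson [16] gives $(nN)^{1/4}$. For fixed $p$, the $\ell_p$ Lewis weight barrier of Lee and Sidford [10] gives $\sqrt n\,N^{1/(p+2)}$. The dependence on $N$ becomes polylogarithmic when $p$ is of order $\log N$.

Deza, Nematollahi, Peyghami and Terlaky [4] used redundant inequalities to bend the logarithmic central path along the simplex path. The refinements [5, 11] show that $\sqrt N$ is nearly tight for that barrier. Nematollahi and Terlaky [12] then asked whether the volumetric path, which reacts much less to redundancy, can also be bent. They gave a construction for $n=2$ and numerical evidence for $n=3$.

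A different line of work [1, 2, 17] excludes strongly polynomial path-following. In particular, [2] covers every self-concordant barrier. Its examples have $2n$ inequalities and exponentially long coefficients, so they do not determine the power of $N$ in the bounds above.

Behind the question in [12] lies a broader one: can a better formula escape the Klee-Minty constructions? We answer it for all *barrier rules of finite order*. These are the affinely invariant, strictly convex barriers whose gradient is one $C^1$ function of finitely many derivatives of the logarithmic barrier. For even $q$, we prove the following.

- A single description of the cube bends the paths of all rules of order at most $q$ along the simplex path (Theorem 3.1). The case $q=4$ includes the volumetric path in every dimension. Unlike those in [12], our redundant hyperplanes need not be parallel to the coordinate planes.
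- For all these rules, following the path by line segments in a constant-factor neighborhood can take $N^{1/q}/(\log N)^{O(1)}$ steps (Theorem 3.2).
- In dimensions up to $\log N$, this is optimal up to polylogarithmic factors (Corollary 3.3). Thus no rule of order at most four improves Vaidya's exponent $1/4$, and a polylogarithmic bound requires order $\Omega(\log N/\log\log N)$.

Since the rule is arbitrary, we cannot analyze explicit optimality equations as in [4, 5, 11]. Instead, we surround the cube by an almost spherically symmetric family of inequalities. Along suitable lines, the facets that break a reflection symmetry can be switched off gradually, while the first $q+1$ derivatives remain those of some actual logarithmic barrier. Convexity and symmetry then fix the sign of a directional derivative for every rule at once. The resulting paths behave like paths of nearest points. Exponentially complex paths for parametric distance problems on deformed cubes appear in [6].

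## 1 Cubes, Moments and Barrier Rules

In this section, we fix the cube and define the class of barriers. Throughout, $|\cdot|$ is the Euclidean norm and $\log$ has base 2. For a multi-index $\alpha$, its degree is $|\alpha|$, and $w^\alpha=w_1^{\alpha_1}\cdots w_n^{\alpha_n}$.

For $0<\tau<1/2$ and $x_0=0$, the Klee-Minty problem is

$$
\begin{array}{lll}
\min & x_n & \\
\text{subject to} & s_k=x_k-\tau x_{k-1}\ge 0, & k=1,\dots,n,\\
& \bar s_k=1-x_k-\tau x_{k-1}\ge 0, & k=1,\dots,n.
\end{array}\tag{1}
$$

Its *simplex path* is the monotone edge path from $(0,\dots,0,1)$ to the origin through all the vertices.

A *description* $D$ is a list of $N$ inequalities $a_i^Tx-b_i\ge0$ in $\mathbb R^n$ whose set of strict solutions is nonempty and bounded. Repeated inequalities and zero vectors $a_i$ are allowed. Put

$$
F_D(x)=-\sum_i\ln(a_i^Tx-b_i),\qquad w_i=\frac{a_i}{a_i^Tx-b_i}.
$$

For a sufficiently differentiable function $f$ and $|\alpha|\ge1$, define its *moments* by

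$$
M_\alpha[f](x)=\frac{(-1)^{|\alpha|}}{(|\alpha|-1)!}\,\partial^\alpha f(x).
$$

Then $M_\alpha[F_D](x)=\sum_i w_i^\alpha$. We write $M_{\le k}[f]$ for the tuple of all moments of degrees $1,\dots,k$.

For given $n$ and $N$, a tuple is *attainable* if it equals $M_{\le k}[F_D](x)$ for some description $D$ and interior point $x$. Any $N$ vectors $w_i$ that include $\pm e_1,\dots,\pm e_n$ give an attainable tuple at any prescribed point $x$. Indeed, take the inequalities $1+w_i^T(x'-x)\ge0$ in the variable $x'$.

**Definition 1.1.** Fix $n$ and $N$. A *barrier rule* assigns to every description $D$ a function $G_D$ on the interior of its feasible region, with two properties:

- $G_D$ is differentiable and strictly convex, and tends to infinity at the boundary.
- For every invertible affine map $\Theta$, the difference $G_{D\circ\Theta}-G_D\circ\Theta$ is constant.

The rule has *order at most $q$* if there is a map $\Psi$ such that

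$$
\nabla G_D(x)=\Psi\big(M_{\le q}[F_D](x)\big)\quad\text{for all }D\text{ and }x,
$$

and $\Psi$ is $C^1$ on the interior of the set of attainable tuples.

The map $\Psi$ may depend on $n$ and $N$ in any way. We assume neither bounds on its derivatives nor self-concordance.

For an objective $c^Tx$, the *path* of the rule consists of the minimizers $x(\mu)$ of $c^Tx+\mu G_D(x)$ for $\mu>0$. Its *center* $x(\infty)$ is the minimizer of $G_D$.

## 2 Comparison of Barriers by Order

In this section, we place the standard barriers in this class.

1. The logarithmic barrier has gradient $-\sum_i w_i$, so its order is 1.

2. The volumetric barrier $V=\frac12\ln\det\nabla^2F$ has gradient $-\sum_i\big(w_i^T(\nabla^2F)^{-1}w_i\big)w_i$. Its order is at most 3. The same holds for the hybrid barrier $V+\frac nNF$.

3. Let $p\ge2$ be even. The Lewis weight barrier $L_p$ of [10] has gradient $-\sum_i(w_i^TBw_i)^{p/2}w_i$, where $B\succ0$ minimizes
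$$
-\ln\det B+\frac2p\sum_i(w_i^TBw_i)^{p/2}.
$$
This function depends on the $w_i$ only through the moments of degree $p$, and its Hessian in $B$ is positive definite. By the implicit function theorem, $B$ depends smoothly on those moments. Hence $L_p$ has order at most $p+1$. By [10, Theorem 30], $v_p^2L_p$ is a self-concordant barrier with parameter $nv_p^2$, where
$$
v_p=(p+2)^{3/2}N^{1/(p+2)}+4p^{5/2}.\tag{2}
$$

4. Suppose the gradient of a rule is a smooth function of sums computed in finitely many passes over the constraints. Suppose also that each pass sums polynomials of degree at most $q$ in $w_i$, with coefficients depending smoothly on the earlier sums. Then the order is at most $q$, whatever the number of passes.

We make no claim about Lewis weight barriers with other values of $p$, or about barriers that depend only on the feasible set, such as the universal barrier [13].

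## 3 Main Results

In this section, we state the bending theorem and its consequences. The proofs are in Sections 4 and 5.

**Theorem 3.1.** *There is an absolute constant $C$ with the following property. Let $n\ge2$, let $q\ge2$ be even, and let $0<\tau<1/2$ and $0<\delta\le1$. Put $\delta_k=\tau^{k-1}\delta$. For every integer*

$$
N\ge\left(\frac{(nq)^C}{\delta\,\tau^{n-1}}\right)^{q},
$$

*one can add $N-2n$ redundant inequalities to (1) so that the following hold simultaneously for all barrier rules of order at most $q$.*

*(a) The center satisfies $\bar s_n<\delta_n$ and $s_j<\delta_j$ for all $j<n$.*

*(b) For $0<\mu\le\infty$ and $1\le k<n$, the point $x(\mu)$ satisfies*

$$
s_{k+1}\ge\delta_{k+1},\ \ \bar s_{k+1}\ge\delta_{k+1}
\quad\Longrightarrow\quad
\bar s_k<\delta_k\ \text{ and }\ s_j<\delta_j\ \text{ for all }j<k.
$$

Since $\delta_k\le\delta$, these statements imply the two conditions that [12] uses to define bending along the simplex path.

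To count iterations, let $K\ge1$. A *$K$-trajectory* is a feasible polygonal line with the following property. For each of its points $x$ there is $\mu\in(0,\infty]$ such that every slack at $x$ is at most $K$ times the same slack at $x(\mu)$. At the initial point we require $\mu=\infty$. The directions and lengths of the segments are otherwise unrestricted.

**Theorem 3.2.** *There is an absolute constant $C'$ with the following property. Let $q\ge2$ be even, let $K\ge1$ and $N\ge4$, and assume $N^{1/q}\ge K(\log N)^{C'}$. There is an LO problem with $N$ inequalities, in dimension at most $(\log N)/q$, on which every $K$-trajectory of every barrier rule of order at most $q$ needs at least*

$$
\frac{N^{1/q}}{K(\log N)^{C'}}
$$

*segments to halve the optimality gap. Each coefficient of the problem is rational, with $O(\log N\log\log N)$ bits.*

**Corollary 3.3.** *Let $N\ge4$ and $1\le q\le\log N$, and put $\bar q=2\lceil q/2\rceil$. Consider descriptions with $N$ inequalities in all dimensions $n\le\log N$, and choose a rule of order at most $q$ for each dimension. Up to factors $(\log N)^{O(1)}$ with an absolute exponent:*

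*(i) the best achievable worst-case number of segments needed by a 2-trajectory to halve the gap is $N^{1/\bar q}$;*

*(ii) the best achievable worst-case self-concordance parameter is $N^{2/\bar q}$.*

*In particular, either quantity is polylogarithmic in $N$ if and only if $q=\Omega(\log N/\log\log N)$.*

## 4 Redundancy and Reflections

In this section, we construct the redundant inequalities and show how they control an arbitrary rule.

Fix $n\ge2$, an even $q\ge2$, and $\varepsilon=2^{-52}$. We write $X\lesssim Y$ if $X\le(nq)^{cq}Y$ for an absolute constant $c$. Let $\xi$ be uniformly distributed on the unit sphere $S^n\subset\mathbb R^{n+1}$, and let $u\in\mathbb R^n$ consist of its first $n$ coordinates. Then $u$ ranges over the unit ball, and its distribution is invariant under orthogonal maps.

We use the following form of a theorem of Kane.

**Theorem 4.1** ([7, Theorem 4]). *Let $\lambda$ be a Borel probability measure on $S^n$. Let $\mathcal U$ be a $d$-dimensional space of continuous functions that contains the constants. Suppose $\sup g\le\Gamma\int g\,d\lambda$ for every nonnegative $g\in\mathcal U$. Then, for every integer $N'\ge d\Gamma$, there are points $\xi_1,\dots,\xi_{N'}$ with*

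$$
\sum_i g(\xi_i)=N'\int g\,d\lambda\qquad\text{for all }g\in\mathcal U.
$$

Kane's condition is $N'>(d-2)(K_0+1)$, where $K_0$ is the supremum of $\sup f/|\inf f|$ over nonzero $f\in\mathcal U$ of mean zero. Taking $g=f-\inf f$ shows that $K_0+1\le\Gamma$.

The polynomials of degree at most $k$ on $S^n$ form a space of dimension $d_k\le\binom{n+1+k}{k}$. The sum of the squares of an orthonormal basis is rotation invariant, so it equals $d_k$. For every such polynomial $g$, the Cauchy-Schwarz inequality therefore gives $\sup g^2\le d_k\,\mathbb E g^2$. Hence

$$
\sup|g|\le d_k\,\mathbb E|g|.\tag{3}
$$

The first lemma gives inequalities whose logarithmic barrier is almost radial.

**Lemma 4.2.** *Let $N\ge\max\{2^n,2^{50}\}$ and $N/2\le N_0\le N$ be integers. There are $u_1,\dots,u_{N_0}\in N^{-1}\mathbb Z^n$ with $|u_i|\le1$ such that*

$$
-\sum_i\ln(1+u_i^Tz)=f_0(z)+\Delta(z),\qquad f_0(z)=-N_0\,\mathbb E\ln(1+u^Tz),
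$$

*where $|\partial^\alpha\Delta(z)|\lesssim1$ for $|z|\le\varepsilon$ and $0\le|\alpha|\le q+1$.*

*Proof.* Let $k=\lfloor(\log N)/50\rfloor$. The number $\binom{n+1+k}{k}$ is the coefficient of $t^k$ in $(1-t)^{-(n+2)}$. Taking $t=1/64$ gives

$$
d_k\le64^k(64/63)^{n+2}\le N^{1/5}.
$$

Thus $d_k^2\le N_0$. By (3) and Theorem 4.1, there are $N_0$ points of $S^n$ that average all polynomials of degree at most $k$ exactly. Let $u_i$ be their projections to $\mathbb R^n$.

Expand the logarithms in powers of $u^Tz$. The terms of degree at most $k$ cancel in $\Delta$. With $j=|\alpha|$, we have

$$
|\partial^\alpha(u^Tz)^r|\le r^j\varepsilon^{r-j}\le j!\,\varepsilon^{-j}(e\varepsilon)^r.
$$

Since $e\varepsilon<2^{-50}$ and $2^{50(k+1)}>N$,

$$
|\partial^\alpha\Delta(z)|\le2N\,j!\,\varepsilon^{-j}\sum_{r>k}(e\varepsilon)^r\le4\,j!\,\varepsilon^{-j}\lesssim1.
$$

Finally, round every coordinate of every $u_i$ toward zero to a multiple of $1/N$. Each $u_i$ stays in the unit ball and moves by at most $\sqrt n/N$. On that ball, $\partial_z^\alpha\ln(1+u^Tz)$ has Lipschitz constant $\lesssim1$ in $u$. The total change is therefore $\lesssim1$. ∎

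The second lemma shows that a perturbation of the radial moments is again a sum over actual inequalities.

**Lemma 4.3.** *There is $\kappa\in(0,1]$, depending only on $n$ and $q$, with $1/\kappa\lesssim1$ and the following property. Let $|z|\le\varepsilon$, put $w=u/(1+u^Tz)$, and let $N'\ge1/\kappa$ be an integer. If real numbers $M_\alpha$ satisfy*

$$
|M_\alpha-N'\,\mathbb Ew^\alpha|\le\kappa N'\qquad(1\le|\alpha|\le q+1),
$$

*then there are $w_1,\dots,w_{N'}\in\mathbb R^n$ with $M_\alpha=\sum_iw_i^\alpha$ for all these $\alpha$.*

*Proof.* Let $\mathcal U$ consist of the functions $g=\pi(w)$ on $S^n$, where $\pi(w)=\sum_\alpha\pi_\alpha w^\alpha$ has degree at most $q+1$. Then $\dim\mathcal U\lesssim1$. The function $(1+u^Tz)^{q+1}g$ is a polynomial of degree at most $q+1$ in $\xi$, so (3) gives

$$
\sup|g|\lesssim\mathbb E|g|\le(\mathbb Eg^2)^{1/2}.\tag{4}
$$

The inverse formula $u=w/(1-w^Tz)$ shows that the range of $w$ contains the ball of radius $1/2$ about the origin. It therefore contains the cube of half-side $1/(2\sqrt n)$. Markov's inequality for polynomials, applied on this cube one variable at a time, gives

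$$
|\pi_\alpha|\le\big(2\sqrt n\,(q+1)^2\big)^{|\alpha|}\sup|g|\lesssim\sup|g|.\tag{5}
$$

In particular, $g$ determines $\pi$. We may thus define a linear functional on $\mathcal U$ by

$$
\Lambda(g)=\sum_{|\alpha|\ge1}\pi_\alpha\big(M_\alpha/N'-\mathbb Ew^\alpha\big).
$$

By (4) and (5), $|\Lambda(g)|\lesssim\kappa(\mathbb Eg^2)^{1/2}$. Hence $\Lambda(g)=\mathbb E[hg]$ for some $h\in\mathcal U$ with $(\mathbb Eh^2)^{1/2}\lesssim\kappa$. By (4), also $\sup|h|\lesssim\kappa$.

Take $\kappa=(nq)^{-cq}$ with $c$ large enough that $\sup|h|\le1/2$. Since $\mathbb Eh=\Lambda(1)=0$, the density $1+h$ defines a probability measure $\lambda$. It satisfies $\int w^\alpha d\lambda=M_\alpha/N'$. For nonnegative $g\in\mathcal U$, (4) gives $\sup g\lesssim\int g\,d\lambda$. After enlarging $c$, Theorem 4.1 applies to every $N'\ge1/\kappa$ and gives the required vectors. ∎

We can now prove the main lemma.

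**Lemma 4.4.** *There is an absolute constant $c_0$ with the following property. Let $P\subset\{z:|z|\le\varepsilon\}$ be a full-dimensional polytope given by $m$ inequalities with nonzero normals. Let $0<\rho\le1$ and*

$$
N\ge\max\{2^n,\ (nq)^{c_0q}\,m\,\rho^{-q}\}.
$$

*Form $D$ by adding the $N_0=N-m$ redundant inequalities $1+u_i^Tz\ge0$ of Lemma 4.2. Suppose that $z\in\operatorname{int}P$ and a unit vector $v$ satisfy:*

- *each of the $m$ original hyperplanes is parallel to $v$ or has distance at least $\rho$ from $z$;*
- *$v^Tz\le-\rho$.*

*Then $v^T\nabla G_D(z)\le0$ for every barrier rule of order at most $q$.*

*Proof.* For large $c_0$, the hypotheses of Lemma 4.2 hold. Put $t^*=-v^Tz\ge\rho$ and $z_t=z+tv$ for $0\le t\le t^*$. Then $|z_t|\le\varepsilon$, and $z^*=z_{t^*}$ is orthogonal to $v$.

Let $F_\parallel$ be the logarithmic barrier of the original inequalities that are parallel to $v$. Their slacks are constant along the segment. Let $F_\times$ be the logarithmic barrier of the other original inequalities, each scaled to have slack 1 at $z$. Up to a constant,

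$$
F_D=F_\parallel+f_0+H,\qquad H=F_\times+\Delta.
$$

For $t\le\rho/2$, the slacks in $F_\times$ lie in $[1/2,3/2]$, and their hyperplanes have distance at least $\rho/2$ from $z_t$. Hence $|\partial^\alpha H(z_t)|\lesssim m\rho^{-|\alpha|}$ for such $t$ and $0\le|\alpha|\le q+1$.

*Step 1: switching off $H$.* Let $\chi_0(t)$ equal $1$ for $t\le0$, equal $(1-t^{q+2})^{q+2}$ on $[0,1]$, and equal $0$ for $t\ge1$. This function is $C^{q+1}$. Markov's inequality gives $|\chi_0^{(j)}|\le(2(q+2)^4)^j\lesssim1$ for $j\le q+1$. Define

$$
\chi(z')=\chi_0\big(2v^T(z'-z)/\rho\big),\qquad f=F_\parallel+f_0+\chi H,
$$

where $\chi H$ is taken to be zero wherever $\chi=0$. Then $f$ is $C^{q+1}$ near the whole segment, even if the segment leaves $P$. By the Leibniz rule, there is $A$ with $1\le A\lesssim1$ such that

$$
|M_\alpha[\chi H](z_t)|\le Am\rho^{-|\alpha|}\qquad(1\le|\alpha|\le q+1,\ \ 0\le t\le t^*).\tag{6}
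$$

*Step 2: each tuple $M_{\le q+1}[f](z_t)$ lies in the interior of the attainable set.* Fix $t$, and put $k=q+1$. The moments of $\chi H$ of degree $k$ at $z_t$ form a symmetric tensor $T$. By polarization,

$$
T=\sum_{i_1,\dots,i_k}\ \sum_{\theta\in\{\pm1\}^k}
\frac{\theta_1\cdots\theta_k\,T_{i_1\dots i_k}}{2^k\,k!}
\,(\theta_1e_{i_1}+\dots+\theta_ke_{i_k})^{\otimes k}.
$$

Since $k$ is odd, every coefficient has a real $k$-th root. By (6), $T$ is therefore the sum of the $k$-th tensor powers of $(2n)^k$ vectors, each of length at most $k(Am)^{1/k}/\rho$. The moments of these vectors of degree at most $q$ have absolute value $\lesssim m\rho^{-q}$.

Let $\mathcal L$ be the list consisting of

- these $(2n)^k$ vectors;
- the vectors $w_i$ of the inequalities in $F_\parallel$, evaluated at $z_t$;
- the vectors $\pm e_1,\dots,\pm e_n$.

Put $N'=N-|\mathcal L|$, so that $|N'-N_0|\lesssim m$. With $w=u/(1+u^Tz_t)$, we have $M_\alpha[f_0](z_t)=N_0\,\mathbb Ew^\alpha$ and $|w|\le2$. The list reproduces exactly the moments of $F_\parallel$ and the top-degree moments of $\chi H$. Hence, for all $1\le|\alpha|\le q+1$,

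$$
\Big|M_\alpha[f](z_t)-\sum_{a\in\mathcal L}a^\alpha-N'\,\mathbb Ew^\alpha\Big|\lesssim m\rho^{-q}.
$$

If $c_0$ is large enough, then $N'\ge N/2\ge1/\kappa$ and the left side is at most $\kappa N'/2$. Lemma 4.3 completes $\mathcal L$ to $N$ vectors whose moments are exactly $M_{\le q+1}[f](z_t)$. The same argument applies to every sufficiently close tuple. Since the vectors include $\pm e_1,\dots,\pm e_n$, all these tuples are attainable.

*Step 3: convexity.* By Step 2, $M_{\le q}[f](z_t)$ is also interior to its attainable set. Thus

$$
\psi(t)=v^T\Psi\big(M_{\le q}[f](z_t)\big)
$$

is well defined and $C^1$. The definition of moments gives

$$
\frac d{dt}M_\alpha[f](z_t)=-|\alpha|\sum_jv_j\,M_{\alpha+e_j}[f](z_t).
$$

Consequently, $\psi'(t)$ depends on $f$ only through $M_{\le q+1}[f](z_t)$. For each fixed $t$, choose a description $D_t$ having these moments at $z_t$. Then

$$
\psi'(t)=v^T\nabla^2G_{D_t}(z_t)\,v\ge0,
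$$

because $G_{D_t}$ is convex. So $\psi$ is nondecreasing.

*Step 4: the endpoints.* At $z$, the function $\chi-1$ vanishes together with its first $q+1$ derivatives. Hence $\psi(0)=v^T\nabla G_D(z)$.

Near $z^*$ we have $f=F_\parallel+f_0$. Both terms are invariant under the reflection $S=I-2vv^T$, which fixes $z^*$. The descriptions $D^*=D_{t^*}$ and $D^*\circ S$ therefore have the same moments up to degree $q$ at $z^*$. By affine invariance,

$$
\nabla G_{D^*}(z^*)=\nabla G_{D^*\circ S}(z^*)=S\,\nabla G_{D^*}(z^*).
$$

Thus $\psi(t^*)=0$, and Step 3 gives $\psi(0)\le0$. ∎

## 5 Bending the Paths and Counting Steps

In this section, we apply Lemma 4.4 to the cube. Put $W_k=\tau^{-(k-1)}$, $y_k=W_kx_k$ and $y_0=0$. The scaled slacks are

$$
r_k=W_ks_k=y_k-y_{k-1},\qquad \bar r_k=W_k\bar s_k=W_k-y_k-y_{k-1}.
$$

In these variables, every threshold in Theorem 3.1 equals $\delta$. Feasible points satisfy $0\le y_k\le W_k$. Since $W_{k+1}>2W_k$, we also have $\sum_{i<k}W_i\le W_k-1$.

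**Proof of Theorem 3.1.** Define

$$
y^\circ_k=(k+1)W_k,\qquad R=\frac{2(n+1)W_n}{\varepsilon},\qquad z=\frac{y-y^\circ}{R},\qquad \rho=\frac{\delta}{3R}.
$$

In the coordinates $z$, the cube lies in the ball of radius $\varepsilon$ about the origin. For a large absolute constant $C$, the assumption on $N$ implies that of Lemma 4.4 with $m=2n$. We use the description given by that lemma, which does not depend on the rule. By affine invariance, we may work in any of the coordinates $x$, $y$, $z$. Let $G$ be the barrier of any rule of order at most $q$, written in the coordinates $y$.

Suppose that (b) fails at a point $y$ for some $k<n$, or that (a) fails at the center $y$, in which case we put $k=n$. If $k<n$, then $r_{k+1},\bar r_{k+1}\ge\delta$. In both cases, either $\bar r_k\ge\delta$, and we put $j=k$, or $r_j\ge\delta$ for some $j<k$. Consider the direction

$$
d=e_k-\sum_{i=j}^{k-1}e_i.
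$$

The slacks that change along $d$ are listed below. Those with index $n+1$ are to be omitted.

| Case | Decrease at rate 1 | Increase at rate 1 or 2 |
|---|---|---|
| $j=k$ | $\bar r_k,\ r_{k+1},\ \bar r_{k+1}$ | $r_k$ |
| $j<k$ | $r_j,\ r_{k+1},\ \bar r_{k+1}$ | $\bar r_j,\dots,\bar r_{k-1},\ r_k$ |

Every decreasing slack is at least $\delta$ at $y$. Therefore $y'=y+\frac\delta2d$ is an interior point, and every slack that changes along $d$ is at least $\delta/2$ there. The normals have length at most $\sqrt2$. Hence each facet hyperplane is parallel to $d$ or has distance at least $\delta/3$ from $y'$. Moreover,

$$
d^T(y^\circ-y')\ge kW_k-\sum_{i<k}(i+1)W_i\ge kW_k-k(W_k-1)=k\ge|d|.
$$

Lemma 4.4 thus applies at $(y'-y^\circ)/R$ with $v=d/|d|$. It gives $d^T\nabla G(y')\le0$.

On the other hand, $d^T\nabla G(y)=0$. At the center the gradient vanishes. For $k<n$, the gradient on the path is a multiple of $e_n$, and $d_n=0$. Strict convexity now gives $d^T\nabla G(y')>0$, a contradiction. ∎

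**Proof of Theorem 3.2.** Put $\ell=\log N$ and $C'=C+5$, and choose

$$
X=\frac{N^{1/q}}{K\ell^{C+2}},\qquad n=\lfloor\log X\rfloor,\qquad \tau=\frac{2n-1}{4n},\qquad \delta=\frac1{4Kn^2}.
$$

Then $X\ge\ell^3\ge8$ and $nq\le\ell$. Bernoulli's inequality gives $\tau^{-(n-1)}\le2^n$. Since $4n^2\le\ell^2$,

$$
\frac{(nq)^C}{\delta\tau^{n-1}}\le K\ell^{C+2}2^n\le N^{1/q}.
$$

So Theorem 3.1 applies. As $u_i\in N^{-1}\mathbb Z^n$, each coefficient has $O(\ell+n\log n)$ bits.

Each condition in (b) is a disjunction of systems of upper bounds on slacks. Every point of a $K$-trajectory therefore satisfies (b) with $\delta$ replaced by $\delta'=K\delta=1/(4n^2)$. Its initial point also satisfies (a) with $\delta'$.

For $k<n$, define the 1-Lipschitz map

$$
\phi_k(t)=\min\{W_k,\ t,\ W_{k+1}-t\},\qquad 0\le t\le W_{k+1}.
$$

We claim that, on the trajectory,

$$
0\le\phi_k(y_{k+1})-y_k\le k\delta'.
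$$

The left inequality follows from feasibility. The right one is immediate if $r_{k+1}<\delta'$ or $\bar r_{k+1}<\delta'$. Otherwise (b) gives $W_k-y_k=\bar r_k+\sum_{j<k}r_j<k\delta'$. This proves the claim.

With $\gamma=\phi_1\circ\dots\circ\phi_{n-1}$, it follows that

$$
|y_1-\gamma(y_n)|\le n^2\delta'/2=1/8.\tag{7}
$$

As $t$ decreases from $W_n$ to $W_n/2$, the value $\phi_{n-1}(t)$ traverses $[0,W_{n-1}]$ once. Each further map $\phi_k$ doubles the number of traversals. Hence, with $J=2^{n-2}$, there are levels

$$
W_n=t_0>t_1>\dots>t_J\ge W_n/2
$$

at which $\gamma$ takes the values $0,1,0,1,\dots$ in turn. Since $\gamma$ is 1-Lipschitz, $t_1\le W_n-1$.

By (a), the initial point has $y_1<1/8$ and $y_n>W_n-n\delta'>t_1$. A trajectory that halves the gap reaches $y_n\le W_n/2$, so it first meets the levels $t_1,\dots,t_J$ in this order. By (7), $y_1$ is alternately at least $7/8$ and at most $1/8$ at these points. As $y_1$ is monotone on each segment, the number of segments is at least

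$$
J\ge X/8\ge\frac{N^{1/q}}{K\ell^{C'}}.\qquad∎
$$

**Proof of Corollary 3.3.** We recall the standard short-step method for a self-concordant barrier with parameter $\nu$; see [13] and [14, Chapter 2]. Let $g$ be the gap at the center. The Dikin ellipsoid there is feasible, so the local dual norm of $c$ is at most $g$. The method can therefore start at the center with $\mu$ equal to a constant multiple of $g$. It halves the gap in $O(\sqrt\nu\log(2\nu))$ steps.

Any two consecutive iterates lie in the Dikin ellipsoid of a common path point. That ellipsoid is feasible and symmetric about the path point, so no slack on it exceeds twice its value at that point. The method thus produces a 2-trajectory.

For the upper bounds, use $F$ if $\bar q=2$. Otherwise use $v_p^2L_p$ with $p=\bar q-2$. The order is at most $\bar q-1\le q$, and by (2) the parameter is $O(n\bar q^5N^{2/\bar q})$.

For the lower bounds, apply Theorem 3.2 with $\bar q$ and $K=2$. If its hypothesis fails, then $N^{1/\bar q}$ is polylogarithmic and there is nothing to prove. Otherwise it gives (i). It also gives

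$$
\sqrt\nu\,\log(2\nu)=\Omega\big(N^{1/\bar q}/(\log N)^{C'}\big)
$$

for any choice of self-concordant rules of order at most $q$ with parameter at most $\nu$. This proves (ii) when $\nu\le N$, and the case $\nu>N$ is immediate. ∎

**Generalization.** Lemma 4.4 also describes the effect of the same redundant inequalities on an arbitrary polytope: all rules of a given order come to behave like the Euclidean distance from a chosen point.

**Proposition 5.1.** *Let $P\subset\mathbb R^n$, $n\ge2$, be a full-dimensional polytope. Let $c\ne0$, $x^\circ\in\mathbb R^n$, $q\ge1$ and $\eta>0$, and let $I$ be a compact interval in the interior of $\{c^Tx:x\in P\}$. For every sufficiently large $N$, there is a description $D$ of $P$ by $N$ inequalities with the following property. For every barrier rule of order at most $q$ and every $t\in I$, the minimizer of $G_D$ on the slice $P\cap\{c^Tx=t\}$ lies within $\eta$ of the point of that slice nearest to $x^\circ$.*

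*Proof.* We may assume that $q$ is even. After translating and scaling, we may also assume that $x^\circ=0$, that $P$ lies in the ball of radius $\varepsilon$, and that $\eta\le1$. There is $\rho_0>0$ such that each slice with $t\in I$ contains a point $a$ at distance at least $\rho_0$ from all facet hyperplanes. Put $\beta=\eta^2/20$, and take the description of Lemma 4.4 with $\rho=\min\{\beta\rho_0,\eta/4\}$.

Let $x$ be the minimizer on a slice and $p$ its nearest point. Suppose $|x-p|\ge\eta$. Put $\bar z=(x+p)/2$ and $\bar v=(p-x)/|p-x|$. Since $|x|^2\ge|p|^2+|x-p|^2$, we have $\bar v^T\bar z\le-\eta/2$.

Now let $z=(1-\beta)\bar z+\beta a$ and $v=(z-x)/|z-x|$. Then $|z-\bar z|\le\beta$ and $|v-\bar v|\le4\beta/\eta$, so $v^Tz\le-\eta/4$. All facet hyperplanes have distance at least $\beta\rho_0$ from $z$. Lemma 4.4 gives $v^T\nabla G_D(z)\le0$. But $v^T\nabla G_D(x)=0$, because $x$ and $z$ lie on the same slice. This contradicts strict convexity. ∎
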